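# Short Proofs for the Revision and Structure of Projective DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short direct proof is given of the theorem of Sloan, Szörényi and Turán that two-level Winnow revises $k$-projective DNF with $O(ek\log n)$ mistakes, where $e$ is the revision distance. Their two combinatorial theorems on this class also receive shorter proofs, one with an improved bound.

## 1 Introduction

*Projective* disjunctive normal forms (PDNF) come from Valiant's work on projection learning [8]. Each term of a $k$-PDNF has $k$ designated literals, and wherever these are true, that term alone gives the value of the formula. Valiant learns such formulas with two levels of Littlestone's Winnow algorithm [4].

Sloan, Szörényi and Turán [6] (see also [7]) considered *revision*, in which the learner is handed a formula that is $e$ edits away from the target. Their main result [6, Theorem 22] is that the two-level algorithm, with initial weights read off from this formula, makes $O(ek\log n)$ mistakes. They first analyze a single copy of Winnow on examples corrupted by attribute errors (a noise model studied in [1, 5]), using a potential function that depends on the entire run. They then dualize the result to conjunctions, and combine the levels by counting certain lower-level mistakes as attribute errors of the top level.

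This paper proves the same theorem, for the same algorithm, in one step. We define four nonnegative sums, one for each kind of edit, and check that every mistake decreases a fixed combination of them by at least 1. No noise model, mistake bound for a single Winnow, or composition argument is needed. The proof also gives explicit constants.

The ingredients have a history. Tracking the total weight and the logarithms of the relevant weights is Littlestone's method [4] (see also [2]), and potentials mixing the two are used for a single Winnow in [1, 6]. Here one potential covers both levels, and an irrelevant weight is charged only for the part exceeding its default value. As a result, only edited positions contribute to the initial potential.

We also shorten the proofs of the two combinatorial theorems of [6]. Their lower bound $\binom{\lfloor n/4\rfloor}{k}-1$ on the exclusion dimension, for $n\ge 4k(k+1)$, uses a bijection on $k$-sets built from sums and matrices over $GF(2)$. Recording just the sum of a $k$-set modulo an integer, as in the codes of Graham and Sloane [3], gives $\binom{\lfloor n/2\rfloor}{k}$ for $n\ge 2k+2$. Their characterization of 1-PDNF goes through monotone and unate functions. We obtain it by comparing two terms at a time.

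Sections 2 and 3 fix notation and recall the basic properties of PDNF. Sections 4 and 5 treat the combinatorial theorems. The revision theorem is proved in Section 6, which uses no result of the earlier sections and can be read directly after Definition 2. Section 7 has some closing comments.

## 2 Preliminaries

Throughout, $n\ge2$ is the number of variables, $1\le k\le n$, and logarithms have base 2. A *term* is a conjunction of literals, and we identify it with its set of literals. The empty term is $\top$. A *projection* is a term consisting of $k$ literals of distinct variables. There are $N=2^k\binom nk$ projections, and each vector in $\{0,1\}^n$ satisfies $\binom nk$ of them.

In the mistake bound model [4], the learner is repeatedly shown a vector, predicts the value of the target on it, and is then told that value. A wrong prediction of 1 is a *false positive*, and a wrong prediction of 0 is a *false negative*.

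The set of vectors satisfying $f$ is $T(f)$. A *cube* is a set $T(t)$ with $t$ a term. We say that $\mathbf z$ lies *between* $\mathbf x$ and $\mathbf y$ if $\mathbf x\wedge\mathbf y\le\mathbf z\le\mathbf x\vee\mathbf y$ componentwise. The following fact is standard.

**Proposition 1** *A nonempty set $B\subseteq\{0,1\}^n$ is a cube iff it contains every vector lying between two of its members.*

**PROOF.** A literal that is true on two vectors is true between them, so cubes have the property. Conversely, a set with the property contains the meet and the join of all its members. It therefore equals the interval between these two vectors, which is a cube. $\square$

## 3 Projective DNF

**Definition 2** *A formula $\varphi=\rho_1c_1\vee\cdots\vee\rho_\ell c_\ell$, with projections $\rho_i$ and terms $c_i$, is a* $k$-PDNF *if for all $i$ and $\mathbf x$*

$$\rho_i(\mathbf x)=1\quad\text{implies}\quad\varphi(\mathbf x)=c_i(\mathbf x).\tag{1}$$

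*The functions represented by such formulas are called* $k$-projective*, and they form the class* $k\text{-PDNF}_n$.

The empty disjunction is allowed. Both criteria below appear in [6]; we include their proofs.

**Proposition 3** *(a) Condition (1) holds iff $\rho_i\rho_jc_i\equiv\rho_i\rho_jc_j$ for all $i,j$.*

*(b) A function $f$ is $k$-projective iff each $\mathbf x\in T(f)$ satisfies some projection $\rho$ for which $T(f)\cap T(\rho)$ is a cube.*

**PROOF.** *(a)* Under (1), both sides are equivalent to $\rho_i\rho_j\varphi$. Conversely, the identities show that a vector satisfying $\rho_i$ and any term $\rho_jc_j$ also satisfies $c_i$, which gives (1).

*(b)* A true vector of a $k$-PDNF $\varphi$ satisfies some $\rho_i$, and $T(\varphi)\cap T(\rho_i)=T(\rho_ic_i)$. Conversely, write each of the given cubes as $T(\rho c)$ and take the disjunction of the terms $\rho c$. $\square$

## 4 Exclusion dimension

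For a Boolean function $f$, let $spec(f)$ be the least size of a set of vectors on which at most one $k$-projective function agrees with $f$. The *exclusion dimension* $XD(k\text{-PDNF}_n)$ is the maximum of $spec(f)$ over all $f$ that are not $k$-projective.

The next theorem implies Theorem 9 of [6]. The proof of *(a)*, and the plan of proving *(b)* with a minimally non-projective function, follow that paper. The simplification lies in the choice of the function.

**Theorem 4** *(a) $XD(k\text{-PDNF}_n)\le 3\binom nk+1$.*

*(b) If $n\ge 2k+2$, then $XD(k\text{-PDNF}_n)\ge\binom{\lfloor n/2\rfloor}{k}$.*

**PROOF.** *(a)* If $f$ is not $k$-projective, the condition of Proposition 3*(b)* fails at some $\mathbf x\in T(f)$. For each of the $\binom nk$ projections $\rho$ true on $\mathbf x$, Proposition 1 provides three vectors of $T(\rho)$ witnessing that $T(f)\cap T(\rho)$ is not a cube. No $k$-projective function agrees with $f$ on $\mathbf x$ and all these triples.

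*(b)* Put $m=\lfloor n/2\rfloor\ge k+1$, and name $2m$ of the variables $x_i,y_i$ for $i\in\mathbb Z_m$. For a $k$-set $I\subseteq\mathbb Z_m$, let $\sigma(I)\in\mathbb Z_m$ be the sum of its elements. Let $\mathbf a_I$ be the vector whose ones are $y_{\sigma(I)}$ and the $x_i$ with $i\notin I$. Define $f$ by

$$T(f)=\{\mathbf 0\}\cup\{\mathbf a_I: I\subseteq\mathbb Z_m,\ |I|=k\}.$$

First, $f$ is not $k$-projective. Take a projection $\rho$ true on $\mathbf 0$, and let $X=\{i:\bar x_i\in\rho\}$ and $Y=\{j:\bar y_j\in\rho\}$. Choose a $(k+1)$-set $K\supseteq X$. The sets $K\setminus\{i\}$ with $i\in K\setminus X$ have distinct sums, and there are $k+1-|X|>|Y|$ of them. So one of them, say $I$, has $\sigma(I)\notin Y$, and then $\mathbf a_I$ satisfies $\rho$. A cube containing $\mathbf 0$ and $\mathbf a_I$ contains a unit vector, whereas every nonzero vector in $T(f)$ has $m-k+1\ge2$ ones. Thus $T(f)\cap T(\rho)$ is not a cube, and the condition of Proposition 3*(b)* fails at $\mathbf 0$.

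Second, every proper subset $B$ of $T(f)$ defines a $k$-projective function, because each of its members is the only vector of $B$ in some projection. For $\mathbf a_I$, take $y_{\sigma(I)}$ together with $k-1$ of the literals $\bar x_i$, $i\in I$; the sum determines the remaining element of $I$. If $\mathbf 0\in B$, then some $\mathbf a_I$ is not in $B$, and we take $\bigwedge_{i\in I}\bar x_i$.

Now suppose that a set of vectors omits two members of $T(f)$. Removing one or the other from $T(f)$ gives two different $k$-projective functions that agree with $f$ on this set. Hence $spec(f)\ge|T(f)|-1=\binom mk$. $\square$

## 5 A characterization of 1-PDNF

Here $k=1$, so projections are literals. As in [6], all terms $\rho_ic_i$ are assumed to be satisfiable.

**Definition 5** *A 1-PDNF $\rho_1c_1\vee\cdots\vee\rho_\ell c_\ell$ is* p-irredundant *if*

*(a) $\rho_ic_i\not\subseteq\rho_jc_j$ whenever $i\ne j$,*

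*(b) $\rho_i\notin c_i$ for all $i$, and*

*(c) two projections can be complementary only when $\ell=2$.*

The following is Theorem 19 of [6]. The requirement of distinct variables, left implicit there, is spelled out.

**Theorem 6** *The p-irredundant 1-PDNF formulas are exactly those of the following two forms:*

*(i) $\bigvee_{i=1}^s(\rho^i_1t_i\vee\cdots\vee\rho^i_{\ell_i}t_i)$, where the $\rho^i_u$ are literals of distinct variables, $\rho^i_u\notin t_i$, and $\bar\rho^j_u\in t_i$ whenever $j\ne i$;*

*(ii) $xt\vee\bar xt'$, where $x\notin t$ and $\bar x\notin t'$.*

**PROOF.** In either form, the two sides of each identity in Proposition 3*(a)* are identical or both unsatisfiable. No term contains the projection of another, which gives condition *(a)* of Definition 5. Conditions *(b)* and *(c)* are explicit.

Conversely, let $\bigvee_i\rho_ic_i$ be p-irredundant. If two projections are complementary, it has form *(ii)*. Otherwise, consider $\rho_i\rho_jc_i\equiv\rho_i\rho_jc_j$ for $i\ne j$.

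If both sides are unsatisfiable, then $\bar\rho_j\in c_i$ and $\bar\rho_i\in c_j$, and in particular $\rho_i\ne\rho_j$.

If both are satisfiable, they have the same literals. Then $\rho_j\in\rho_ic_i$ would give $\rho_jc_j\subseteq\rho_ic_i$, contrary to *(a)*. So $\rho_j\notin\rho_ic_i$, and symmetrically $\rho_i\notin\rho_jc_j$. Together with *(b)*, this yields $\rho_i\ne\rho_j$ and $c_i=c_j$.

Grouping the terms with equal $c_i$ now gives form *(i)*. $\square$

## 6 Revising $k$-PDNF

Write the initial and target $k$-PDNF formulas as

$$\varphi_0=\bigvee_{\rho\in S_0}\rho\,t_\rho,\qquad\varphi=\bigvee_{\rho\in S}\rho\,t^*_\rho,$$

where $S_0$ and $S$ are sets of projections. (By (1), terms with the same projection are equivalent, so one of each suffices.) Put $t_\rho=\top$ for $\rho\notin S_0$. The numbers of added terms, deleted terms, added literals and deleted literals are

$$a=|S\setminus S_0|,\quad d=|S_0\setminus S|,\quad p=\sum_{\rho\in S}|t^*_\rho\setminus t_\rho|,\quad q=\sum_{\rho\in S}|t_\rho\setminus t^*_\rho|.$$

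The *revision distance* of [6] is $e=a+d+p+q$. In particular, deleting a term costs 1 whatever its length.

### 6.1 The algorithm

Figure 1 shows algorithm Rev-$k$-PDNF of [6] with its subroutines written out. The top-level Winnow has a weight $u_\rho$ for each of the $N$ projections. The lower-level Winnow of $\rho$ has a weight $w_{\rho,z}$ for each of the $2n$ literals $z$.

> **Initialization.** Set $u_\rho=1$ for $\rho\in S_0$, and $w_{\rho,z}=1$ for $z\in t_\rho$. Every other weight starts at its *default*. The default of each $u_\rho$ is $1/(2N)$, and that of each $w_{\rho,z}$ is $1/(4n)$.
>
> **Prediction on $\mathbf x$.** A projection $\rho$ is *active* if $\rho(\mathbf x)=1$. The *group of $\rho$* consists of the weights $w_{\rho,z}$ with $z(\mathbf x)=0$. An active $\rho$ *fires* if its group sums to less than $1/2$. The *top group* consists of the weights $u_\rho$ of the firing projections. Predict 1 iff the top group sums to at least $1/2$.
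>
> **After a false negative.** Double the top group. Halve the group of each active projection that did not fire.
>
> **After a false positive.** Halve the top group. Double the group of each projection that fired.

Fig. 1. Algorithm Rev-$k$-PDNF$(\varphi_0)$. In the notation of [6], $\rho$ fires iff $v_\rho=1$.

### 6.2 The mistake bound

The *excess* of a weight $w$ with default $\varepsilon$ is $\operatorname{ex}(w)=\max(w-\varepsilon,0)$.

**Lemma 7** *All weights stay in $(0,1]$. When the algorithm doubles a group, its total excess grows by less than $1/2$. When it halves a group, its total excess drops by at least $1/8$.*

**PROOF.** A group is doubled only if its sum is below $1/2$, which gives the first two claims. It is halved only if its sum is at least $1/2$. Its defaults sum to at most $1/4$, since $n/(4n)=1/4$ and $\binom nk/(2N)\le1/4$. Its total excess is then at least $1/4$, and $\operatorname{ex}(w/2)\le\operatorname{ex}(w)/2$. $\square$

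**Theorem 8** *On any sequence of examples labeled by $\varphi$, the number of mistakes of* Rev-$k$-PDNF$(\varphi_0)$ *is at most*

$$5a\log(2N)+8d+26p\log(4n)+40q=O(ek\log n).$$

**PROOF.** Consider the nonnegative sums

$$\begin{aligned}
A&=\sum_{\rho\in S}\log\frac1{u_\rho}, & D&=\sum_{\rho\notin S}\operatorname{ex}(u_\rho),\\
P&=\sum_{\rho\in S}\ \sum_{z\in t^*_\rho}\log\frac1{w_{\rho,z}},\qquad & Q&=\sum_{\rho\in S}\ \sum_{z\notin t^*_\rho}\operatorname{ex}(w_{\rho,z}).
\end{aligned}$$

Initially $A=a\log(2N)$, $D\le d$, $P=p\log(4n)$ and $Q\le q$. So it suffices to show that every mistake decreases

$$\Phi=5A+8D+26P+40Q$$

by at least 1. Call the contribution of $\rho\in S$ to $5A+26P+40Q$ its *share*. Only the shares of active projections can change. By (1), every active $\rho\in S$ has $t^*_\rho(\mathbf x)=\varphi(\mathbf x)$.

*False negative.* The top group is doubled, so $8D$ grows by less than 4. As $\varphi(\mathbf x)=1$, at least one $\rho\in S$ is active. Take any such $\rho$. If it fires, then $u_\rho$ is doubled and its share drops by 5. Otherwise its group is halved. This group is counted entirely in $Q$, because $t^*_\rho(\mathbf x)=1$, so the share drops by at least $40/8=5$. Hence $\Phi$ drops by at least 1.

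*False positive.* The top group is halved, so $D$ does not grow. If no $\rho\in S$ fires, then no share changes and the top group is counted entirely in $D$, so $8D$ drops by at least 1. Otherwise, take any firing $\rho\in S$. The weight $u_\rho$ is halved and the group of $\rho$ is doubled. This group includes some $w_{\rho,z}$ with $z\in t^*_\rho$, because $t^*_\rho(\mathbf x)=0$. The change in the share of $\rho$ is therefore at most $5-26+40/2=-1$. Again $\Phi$ drops by at least 1.

This proves the explicit bound, which is $O(ek\log n)$ since $N\le(2n)^k$. $\square$

## 7 Concluding Remarks

The lower-level weights of projections outside $S$ do not occur in $\Phi$. This is why deleting a term adds only a constant to the bound, however long the term is. Taking $\varphi_0$ to be empty gives a bound for learning from scratch: a target with $\ell$ terms, whose conjunctions $t^*_\rho$ have $L$ literals in total, is learned with at most $5\ell\log(2N)+26L\log(4n)$ mistakes.

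The constants have not been optimized. The result of [6] on revising disjunctions under attribute errors is of interest in its own right, and it is neither used nor reproved here. For the exclusion dimension, the two bounds of Theorem 4 still differ by a factor of about $3\cdot2^k$ for fixed $k$ and large $n$, and it would be interesting to close this gap.
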